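# Worst-Case Learning Curves for Two-Layer Error-Function Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural gradient descent learns a noisy isotropic soft committee machine with an asymptotic generalization error of $K\sigma^2/2\alpha$, whatever the squared length $T$ of the teacher's weight vectors. We determine how much of this performance can be guaranteed for all teachers at once. We consider $K$ error-function units without biases, $N\ge2$ standard Gaussian inputs, and $\alpha N$ examples with Gaussian output noise of known variance $\sigma^2$. For fixed $K\ge2$ and $\sigma>0$, the smallest worst-case error of any algorithm, over teachers with squared weight lengths at most $T$, is shown to be
$$(1+o(1))\,\Big\lfloor\frac K2\Big\rfloor\Big(1-\frac1N\Big)\frac{\sigma^2\ln\Lambda}{\alpha}\qquad\text{as }\Lambda=\min(\alpha,\sqrt T)\to\infty .$$
The result is uniform in $N$, so it includes the thermodynamic limit. It is unchanged if the output weights are free to vary in $[-1,1]$. In a small neighborhood of a teacher with $M$ distinct units, $\lfloor K/2\rfloor$ is replaced by $\lfloor (K-M)/2\rfloor$. The upper bound places no limit on computation.

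## I. Introduction

Natural gradient descent (NGD) was introduced by Amari as an on-line rule which attains the Cramér–Rao bound [1]. Rattray and Saad solved its dynamics for the soft committee machine in the limit of large input dimension [2]. For an isotropic teacher with output noise they found
$$\epsilon_g\sim\frac{K\sigma^2}{2\alpha},\tag{1}$$
in agreement with the universal learning curve of batch estimation [3]. The prefactor of ordinary gradient descent depends on the task non-linearity $T$, but that of Eq. (1) does not. Equation (1) describes one teacher at a time. It is natural to ask whether NGD, or any better algorithm, can turn it into a guarantee for all teachers of a given width.

Standard methods leave a logarithmic gap in this problem. The information inequality gives a lower bound of order $1/\alpha$, while covering arguments give upper bounds which are larger by a logarithm [4,5]. Recent minimax results for other network classes also leave logarithmic or depth-dependent factors undetermined [6].

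The closest earlier work is that of Fukumizu. He showed that two redundant hidden units make the maximized log-likelihood ratio grow at least logarithmically with the sample size [7]. Hagiwara and Fukumizu related such over-fitting to the size of the weights [8]. These results concern maximum likelihood, and they do not exclude better estimators. Indeed, for a fixed teacher and a compactly supported prior, singularities do not worsen the Bayesian learning curve [9]. Logarithms which no estimator can avoid are known, up to constant factors, for classification under a worst-case input distribution [10] and for piecewise constant signals [11].

Here we obtain the minimax learning curve of the network, including its leading constant. The logarithm cannot be avoided, and it is incurred exactly once for each *pair* of spare hidden units.

The lower bound uses pairs of units which almost cancel, as in [7]. Such a pair is either located or missed altogether, like a spike in a sparse signal [12,13].

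The upper bound is the harder part, since it must exclude every more elaborate cancellation among $K$ units of very different sharpness. We show that when two networks compute nearly the same function, each sharp unit must lie close to the direction of some other unit. This gives a local covering number with the exact leading exponent. We convert it into an error bound through mutual information, following [5,14]. That conversion normally loses a constant factor for random inputs, and we remove the loss with a martingale argument.

Two further ideas are borrowed. We control a network through finitely many moments of its weights, as is done for Gaussian mixtures [15]. We also bound its values by its norm, as is done for signals with few frequencies [16].

## II. Worst-case generalization error

We consider teachers of the form
$$\phi(\xi)=\sum_{i=1}^K w_i\,g(B_i\cdot\xi),\qquad g(x)=\operatorname{erf}(x/\sqrt2),\qquad |B_i|^2\le T,$$
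where $B_i\in\mathbb R^N$ and $T=\infty$ is allowed. The symbol $\mathcal F$ stands for either of two classes:

- the soft committee machines, with all $w_i=1$;
- the networks with arbitrary $w_i\in[-1,1]$.

The learner receives $n=\alpha N$ independent examples $(\xi^\mu,\zeta^\mu)$. The inputs are $\mathcal N(0,I)$, and $\zeta^\mu$ is $\phi(\xi^\mu)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Angle brackets denote the input average, and $\|h\|^2=\langle h^2\rangle$. As in [2], the generalization error of a student function $\hat\phi$ is $\epsilon_g=\frac12\|\hat\phi-\phi\|^2$. For a set of teachers $\mathcal G$ we define
$$\mathcal E(\mathcal G)=\inf_{\hat\phi}\ \sup_{\phi\in\mathcal G}\ \mathbb E\,\epsilon_g .$$
The infimum is over all algorithms, on-line or batch. They may be randomized, may know $\mathcal G$ and $\sigma$, and need not return a network. Throughout we write
$$\Lambda=\min(\alpha,\sqrt T),\qquad \ell=\ln\Lambda .$$

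**Theorem 1.** Fix $K\ge1$ and $\sigma>0$, and put $k=\lfloor K/2\rfloor$. As $\Lambda\to\infty$,
$$\mathcal E(\mathcal F)=\frac{\sigma^2\ell}{\alpha}\Big[k\Big(1-\frac1N\Big)+O(\ell^{-1/8})\Big],\tag{2}$$
uniformly in $N\ge2$, $\alpha$ and $T$. If $k=0$ then $\mathcal E(\mathcal F)=O(\ln\ell/\alpha)$.

The next result describes the over-realizable situation, in which the student has more units than the task appears to need.

**Theorem 2.** Fix $K$ and $\sigma>0$. Let $\phi_*$ be a network of the same kind as those in $\mathcal F$, with $M\le K$ units. Suppose that its output weights are non-zero and that its weight vectors are non-zero and distinct up to sign. Keep its output weights and overlaps fixed as $N$ varies. Then for every sufficiently small fixed $r>0$, the conclusions of Theorem 1 hold for
$$\{\phi\in\mathcal F:\ \|\phi-\phi_*\|\le r\},\qquad\text{with }k=\lfloor (K-M)/2\rfloor .$$

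We prove both theorems together, taking $M=0$ and $\phi_*=0$ for Theorem 1. The letters $C$ and $c$ denote positive constants which depend only on $K$ and $\sigma$ and may change from line to line. We always take $\Lambda$ sufficiently large, so that constants can be absorbed into powers of $\ell$. In Theorem 2 the required size of $\Lambda$ may also depend on $\phi_*$ and $r$.

## III. Information-theoretic framework

Give the teacher a prior distribution, and let $D_t$ denote the first $t$ examples. We define
$$v_t(\xi)=\operatorname{Var}\big(\phi(\xi)\mid D_t\big),\qquad V_t=\mathbb E\langle v_t\rangle .$$
For each $\xi$, the sequence $v_t(\xi)$ is a supermartingale with values in $[0,K^2]$. In particular $V_t$ is non-increasing. The Bayes generalization error is $V_n/2$, so any prior on $\mathcal G$ gives $\mathcal E(\mathcal G)\ge V_n/2$.

We use the following covering theorem ([17], Theorem 2.6.7). Suppose that the subgraphs of a class of functions have VC index $\nu$, and that all the functions are bounded in modulus by an envelope $W$. Then for every probability measure $Q$ and every $0<\varepsilon<1$,
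$$\text{the class has an }\varepsilon\|W\|_{L^2(Q)}\text{-net in }L^2(Q)\text{ of size at most }(C/\varepsilon)^{2\nu}.\tag{3}$$
Since $g$ is monotone, single units $g(B\cdot\xi)$ have index at most $N+2$ ([17], Lemmas 2.6.15 and 2.6.18). Covering each unit and each output weight separately shows that, for every $Q$ and every $\varepsilon>0$,
$$\mathcal F\text{ has an }\varepsilon\text{-net in }L^2(Q)\text{ of logarithmic size at most }CN\ln(2+1/\varepsilon).\tag{4}$$

Clipping a student to $[-K,K]$ cannot increase its error. By Pinsker's inequality, the expected error of a clipped student changes by at most $C\sqrt n\,\|\phi-\phi'\|$ when the teacher changes from $\phi$ to $\phi'$. We may therefore replace $\mathcal G$ by arbitrarily fine finite subsets and apply the minimax theorem. It follows that $\mathcal E(\mathcal G)$ is the supremum of $V_n/2$ over finitely supported priors on $\mathcal G$.

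We next relate variance to information. Let $|Y|\le K$ have variance $v$, and let $J$ be the mutual information between $Y$ and $Y+\sigma Z$, with $Z$ an independent standard normal variable. Then
$$v\le CJ,\qquad v\le 2\sigma^2J+Cv^2 .\tag{5}$$
To see this, center $Y$ and let $Q$ be the law of $Y+\sigma Z$, so that $J=\mathbb E\,\mathrm{KL}(\mathcal N(Y,\sigma^2)\,\|\,Q)$. The law $Q$ is sub-Gaussian with variance proxy $\sigma^2+K^2$. Linear test functions in the variational formula for the divergence then give $J\ge v/[2(\sigma^2+K^2)]$. For the second inequality, let $Y'$ be an independent copy of $Y$. Bounding the divergence by the $\chi^2$ distance gives
$$\frac{v}{2\sigma^2}-J=\mathrm{KL}\big(Q\,\|\,\mathcal N(0,\sigma^2)\big)\le\mathbb E\,e^{YY'/\sigma^2}-1\le Cv^2 .$$

Finally, give a countable set of functions $\phi'$ positive weights $\lambda(\phi')$ with sum at most one. The information about $\phi$ in $m$ fresh examples is at most
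$$\mathbb E\,\inf_{\phi'}\Big[\ln\frac1{\lambda(\phi')}+\frac{m\|\phi-\phi'\|^2}{2\sigma^2}\Big].\tag{6}$$
This standard bound [5] follows by comparing the law of the examples with the $\lambda$-mixture of the laws generated by the $\phi'$, and keeping one term of the mixture.

## IV. Lower bound from cancelling pairs

We assume $k\ge1$, since otherwise there is nothing to prove. Set
$$\rho=\Lambda/\ell^2,\qquad \delta=\ell^{-1/4},\qquad \tau=\frac{2\sigma^2(1-2\delta)(N-1)\ell}{n}.$$
For a unit vector $u$ and $0\le\eta\le\frac12$, two units with weights $\rho u$ and $-(1-\eta)\rho u$ compute
$$\psi_u(\xi)=\psi(u\cdot\xi),\qquad \psi(y)=g(\rho y)-g((1-\eta)\rho y)=\int_{1-\eta}^1\rho y\,g'(t\rho y)\,dt .$$
The integral representation gives
$$c\eta^2/\rho\le\|\psi_u\|^2\le C\eta^2/\rho,\qquad \int|\psi(y)|\,dy\le C\eta/\rho .$$
Since $\tau\rho\le2\sigma^2/\ell$, we can choose $\eta$ so that $\|\psi_u\|^2=\tau$.

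If $u$ and $u'$ make an angle $\theta$, the joint density of $u\cdot\xi$ and $u'\cdot\xi$ is at most $1/(2\pi\sin\theta)$. Hence
$$|\langle\psi_u\psi_{u'}\rangle|\le\frac{C\tau}{\rho\sin\theta}.\tag{7}$$
Call $u$ and $u'$ *close* if $\sin\theta\le\ell/\rho$. For uniform $u$ and fixed $u'$, the variable $\sin^2\theta$ has the law $\mathrm{Beta}(\frac{N-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{N-1}2,1)$. The probability of being close is therefore at most $(\ell^3/\Lambda)^{N-1}$.

Suppose first that the teacher is $\psi_u$ with $u$ uniform, and draw $u'$ from the posterior. Let $Z$ be the log-likelihood ratio of the data under $\psi_u$ against the zero teacher. Its mean is $n\tau/2\sigma^2=(1-2\delta)(N-1)\ell$. Its variance is at most $Cn\tau$, because $\psi$ is bounded. By Chebyshev's inequality,
$$\mathbb P\big(Z>(1-\delta)(N-1)\ell\big)\le C\ell^{-1/2}.$$
On the complementary event we change measure to the zero teacher, under which the data and $u'$ are independent of $u$. This gives
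$$\mathbb P(u,u'\text{ close})\le C\ell^{-1/2}+\big(\ell^3e^{-\delta\ell}\big)^{N-1}\le C\ell^{-1/2}.$$
Together with Eq. (7), this shows that the posterior mean is negligible:
$$\mathbb E\,\big\|\mathbb E[\psi_u\mid D_n]\big\|^2=\mathbb E\langle\psi_u\psi_{u'}\rangle\le C\tau\ell^{-1/2}.\tag{8}$$

Now take $\phi=\phi_*+\sum_{j=1}^k\psi_{u_j}$ with independent uniform directions, and give any unused unit the zero weight vector. This teacher belongs to $\mathcal F$. It lies within $k\sqrt\tau$ of $\phi_*$, and $\tau\to0$. Since $\psi$ is odd, each pair has prior mean zero, so $\mathbb E\|\phi-\phi_*\|^2=k\tau$.

Revealing all directions but one reduces the problem to that of a single pair, and can only increase the left side of Eq. (8). Thus Eq. (8) holds for each pair, and
$$V_n\ge k\tau-Ck^2\tau\ell^{-1/2}.$$
This proves the lower bounds in both theorems.

## V. Generic results for arbitrary teachers

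### A. Counting nearby networks

Let $\mathcal F_M$ consist of the networks in $\mathcal F$ which have at least $M$ units with $|B_i|\le\ell$. We prove the upper bounds for $\mathcal F_M$, with $k=\lfloor(K-M)/2\rfloor$. The case $M=0$ gives Theorem 1. In Appendix B 2 we check that the neighborhood in Theorem 2 is contained in $\mathcal F_M$.

The geometric input is the following result, proved in Appendices A and B.

**Proposition.** For every $\phi_0\in L^2$ and every $R\ge2$, the set
$$\{\phi\in\mathcal F_M:\ \|\phi-\phi_0\|^2\le R/\alpha\}$$
can be covered by $\Lambda^{k(N-1)}(R\ell)^{CN}$ balls of squared radius $C/\alpha$.

Fix a finitely supported prior on $\mathcal F_M$. Condition on $D_s$ and take $\phi_0$ to be the posterior mean. For each $j\ge1$, spread weight $2^{-j}$ evenly over the centers of the cover with $R=2^j$. Each teacher is covered at some level with $2^j\le2+2\alpha\|\phi-\phi_0\|^2$. Equation (6) and Jensen's inequality give
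$$I(\phi;D_n\mid D_s)\le k(N-1)\ell+CN\ln\big[\ell(2+\alpha V_s)\big].\tag{9}$$

This already determines the order of the error. Put $a=k\ell+\ln\ell$. For $s<t\le n$, the chain rule and the first part of Eq. (5) give
$$(t-s)V_t\le CN\big[a+\ln(2+\alpha V_s)\big].$$
We claim that, for a sufficiently large constant $C_0$,
$$\alpha V_t\le C_0\,a\,(n/t)^2\qquad(1\le t\le n).\tag{10}$$
For $t=1$ this follows from $V_1\le K^2$. For $t\ge2$, take $s=\lfloor t/2\rfloor$ and $x=n/t$. Induction gives
$$\alpha V_t\le2Cx\big[a+\ln(2+9C_0ax^2)\big]\le 2C\big[4+\ln(11C_0)\big]ax^2,$$
which is at most $C_0ax^2$ when $C_0$ is large. With $k=0$ and $t=n$, Eq. (10) is the bound $O(\ln\ell/\alpha)$.

### B. The exact prefactor

To obtain the constant we use the second part of Eq. (5), and so we must control $\langle v_t^2\rangle$. We first show that the posterior is seldom uncertain about the same input at two well-separated times:
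$$\mathbb E\langle v_sv_t\rangle\le\frac{CN}{t-s}\,\ln(2+\alpha V_s)\qquad(s<t\le n).\tag{11}$$

Condition on $D_s$ and put $\omega=v_s/K^2$. We may assume $\langle\omega\rangle>0$. For each later example, keep its label with probability $\omega(\xi^\mu)$ and erase it otherwise. Let $\tilde v_j$ be the posterior variance given $D_s$ and the thinned examples up to time $j$.

By Eq. (5), example $j+1$ of the thinned sequence supplies information at least $c\,\mathbb E\langle\omega\tilde v_j\rangle$. For $s\le j<t$ this is at least $c\,\mathbb E\langle\omega v_t\rangle$, since additional data reduce the expected variance at each input.

On the other hand, Eq. (6) applies to the thinned examples with $\|\phi-\phi'\|^2$ replaced by $\langle\omega(\phi-\phi')^2\rangle$. Choose a net of squared radius $1/\alpha$ for this distance, using Eq. (4) with $Q$ proportional to $\omega$ times the input distribution. The total information is then at most $CN\ln(2+\alpha\langle\omega\rangle)$. Comparing the two estimates, and averaging over $D_s$ with Jensen's inequality, proves Eq. (11).

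Now set
$$q=\lceil\ell^{1/8}\rceil,\qquad m=\lfloor n/q^3\rfloor,\qquad s=q^2m .$$
Equation (10) gives $\alpha V_t\le Cq^2\ell$ for $s\le t\le n$. Divide the times $s\le t<q^3m$ into residue classes modulo $m$. Each class contains fewer than $q^3$ times, separated by at least $m$. Within one class, and at each input,
$$\sum_t v_t^2\le\max_t v_t^2+\sum_{t<t'}v_tv_{t'} .$$
The maximal inequality for non-negative supermartingales gives $\mathbb P(\max_t v_t\ge x)\le\mathbb Ev_s/x$. Integrating over $0<x\le K^2$ yields $\mathbb E\max_t v_t^2\le2K^2\,\mathbb Ev_s$. We apply Eq. (11) to the cross terms and sum over the $m$ classes, obtaining
$$\sum_{t=s}^{q^3m-1}\mathbb E\langle v_t^2\rangle\le CmV_s+CNq^6\ln\ell\le CN\ell^{7/8}.$$

We now sum the second part of Eq. (5) over the same times and use Eq. (9):
$$(q^3-q^2)\,m\,V_n\le2\sigma^2I(\phi;D_n\mid D_s)+CN\ell^{7/8}\le2\sigma^2k(N-1)\ell+CN\ell^{7/8}.$$
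Since $n\ge\Lambda$, we have $(q^3-q^2)m\ge n(1-2/q)$. Therefore
$$\frac{V_n}2\le\frac{\sigma^2\ell}{\alpha}\Big[k\Big(1-\frac1N\Big)+C\ell^{-1/8}\Big]$$
for every finitely supported prior on $\mathcal F_M$. This proves the upper bounds in both theorems.

## VI. Conclusion

We have determined the leading behavior of the worst-case learning curve for bias-free error-function networks of fixed width. Take $K\ge2$ and let $N\to\infty$ and then $\alpha\to\infty$, as in [2]. The best prefactor of $\sigma^2/\alpha$ that can be guaranteed is then $\frac12\lfloor K/2\rfloor\ln T$ to leading order in large $T$, compared with $K/2$ in Eq. (1). With no bound on the weights, the inverse power law is replaced by $\lfloor K/2\rfloor\sigma^2\ln\alpha/\alpha$. No choice of metric, learning rate schedule or batch procedure can improve on these values.

There is no conflict with Eq. (1). The difficult teachers contain nearly cancelling pairs, and they change with the number of examples. They are not the orthogonal teachers for which Eq. (1) was derived. Theorem 2 shows that the logarithm is absent near a teacher which leaves at most one unit spare. Excluding exactly degenerate teachers does not help, however, since those with non-zero weight vectors distinct up to sign are dense and the risk is continuous.

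Our error terms depend on $K$ and $\sigma$ and decay slowly, and the optimal estimator is obtained from a minimax argument. Whether an efficient on-line rule can attain Eq. (2) remains open.

## Appendix A: Pointwise estimates for a network

In this appendix
$$h(\xi)=\sum_{i=1}^{2K}w_i\,g(B_i\cdot\xi)$$
is a network on $\mathbb R^d$ with $d\le3K$, real output weights and $|B_i|\le\Lambda$. Constants depend only on $K$. All estimates are relative to $\|h\|$, so they hold however strongly the units cancel.

### 1. Continuation to complex inputs

Put $u_i=B_i/\sqrt{1+|B_i|^2}$. The usual Gaussian average [18] gives
$$\|h\|^2=\frac2\pi\sum_{i,j}w_iw_j\arcsin(u_i\cdot u_j)=\sum_{p\ \mathrm{odd}}c_p\Big|\sum_iw_iu_i^{\otimes p}\Big|^2,\qquad c_p>0.\tag{A1}$$
Consider the signed measure $\mu=\frac12\sum_iw_i(\delta_{u_i}-\delta_{-u_i})$. Its even moments vanish, and by Eq. (A1) its moments of order below $4K$ are at most $C\|h\|$.

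Let $\chi$ be smooth and even, equal to one on $[-\frac14,\frac14]$ and zero outside $[-\frac12,\frac12]$. Define
$$\tilde g(x+\mathrm iy)=g(x+\mathrm iy)\,\chi\big(y/\sqrt{1+x^2}\big).$$
On the support of the cutoff, $|g'(x+\mathrm iy)|\le Ce^{-3x^2/8}$. Thus $\tilde g$ is odd and bounded, and it has bounded real derivatives of every order. We claim that
$$\Big|\sum_iw_i\,\tilde g(B_i\cdot z)\Big|\le[\Lambda(1+|z|)]^C\,\|h\|\qquad(z\in\mathbb C^d).\tag{A2}$$

The sum equals $\int F\,d\mu$, where $F(u)=\tilde g\big(u\cdot z/\sqrt{1-|u|^2}\big)$. On the ball $|u|\le\Lambda/\sqrt{1+\Lambda^2}$, the derivatives of $F$ up to order $4K$ are at most $[\Lambda(1+|z|)]^C$. List the points $\pm u_i$ as $x_0,\dots,x_{4K-1}$, with repetitions allowed. The Kergin interpolation polynomial [19] is
$$\sum_{j=0}^{4K-1}\int D^jF\Big(\sum_{i=0}^jt_ix_i\Big)[u-x_0,\dots,u-x_{j-1}]\;dt_1\cdots dt_j ,$$
where the integral is over $t_i\ge0$ with $\sum_i t_i=1$. It agrees with $F$ at every $x_i$. Its degree is below $4K$, and its coefficients are at most $[\Lambda(1+|z|)]^C$. Integrating it against $\mu$ proves Eq. (A2).

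For a real input $\xi$, we call a complex displacement $\Delta$ *admissible for unit $i$* if
$$|B_i\cdot\Delta|\le\tfrac15\sqrt{1+(B_i\cdot\xi)^2}.$$
In that case $\tilde g$ and $g$ agree at $B_i\cdot(\xi+\Delta)$.

We also need an estimate for analytic functions. Let $F$ be entire on $\mathbb C^d$, with $|F|\le A$ whenever all $|z_j|\le2$. For every fixed $b$ there is a constant $C=C(b,d)$ such that
$$|F(0)|+|\nabla F(0)|\le\ell^C\Big(\int_{[0,1]^d}|F|^2\Big)^{1/2}+\Lambda^{-b}A.\tag{A3}$$
To prove this, truncate the Taylor series at degree $m\ge1$ in each variable. The value and gradient at the origin are unchanged. By Cauchy's estimates the error on the cube is at most $C2^{-m}A$. Expansion in Legendre polynomials bounds the value and gradient of the truncated series by $Cm^C$ times its $L^2$ norm on the cube. Taking $m$ to be a large multiple of $\ell$ gives Eq. (A3).

### 2. Isolated units

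Let $L\ge1$ and put $B_0=0$. We say that $j\in\{0,\dots,2K\}\setminus\{i\}$ is an *$L$-partner* of unit $i$ if
$$|B_i-\lambda B_j|\le L\quad\text{for some }|\lambda|\le L .$$

**Lemma 1.** There is a constant $C_1$ such that, if $L\ge\ell^{C_1}$ and unit $i$ has no $L$-partner, then
$$w_i^2L\le\ell^{C_1}|B_i|\,\|h\|^2 .$$

*Proof.* Write $B_i=\rho e$ with $|e|=1$ and $\rho\ge0$. We have $\rho>L$, since $0$ is not a partner. For $j\ne i$ write $B_j=\beta_je+B_j'$ with $B_j'\perp e$. Then
$$|\beta_j|L/\rho\le1+|B_j'|.\tag{A4}$$
This is immediate if $|B_j|\le\rho/L$. Otherwise the projection of $B_i$ on the line of $B_j$ is $\lambda B_j$ with $|\lambda|<L$. Its distance from $B_i$ is $\rho|B_j'|/|B_j|$, which must exceed $L$. This again gives Eq. (A4).

Let $\xi'$ be standard Gaussian in $e^\perp$. With probability at least $\frac12$ we have $|\xi'|\le C$ and $|B_j\cdot\xi'|\ge|B_j'|/(8K)$ for every $j\ne i$. Fix such a $\xi'$ and put $s=L/(200K\rho)<1$. By Eq. (A4), the displacement $sze$ is admissible for all units $j\ne i$ when $|z|\le2$. Equation (A2) therefore shows that the entire functions
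$$F_\pm(z)=\pm w_i+\sum_{j\ne i}w_j\,g\big(B_j\cdot(\xi'\pm sze)\big)$$
are bounded by $\Lambda^C\|h\|+C|w_i|$ on that disc.

These functions satisfy $F_+(0)-F_-(0)=2w_i$. For $0\le t\le1$,
$$F_\pm(t)=h(\xi'\pm ste)\pm w_i\,[1-g(\rho st)],\qquad \int_0^1[1-g(\rho st)]^2dt\le C/L .$$
Applying Eq. (A3) with $b$ large, we find
$$w_i^2\le\ell^C\Big[\int_{-1}^1h(\xi'+ste)^2dt+\frac{w_i^2}L+\|h\|^2\Big].$$
For $C_1$ large, the middle term can be absorbed on the left. The Gaussian density of $e\cdot\xi$ is bounded below on $[-s,s]$. Hence the average of the integral over the chosen set of $\xi'$ is at most $C\|h\|^2/s$, and the lemma follows. ∎

### 3. An envelope for aligned units

**Lemma 2.** Let $L\ge1$ and let $\{e_j\}$ be a set of at most $2K$ unit vectors. There is a function $W$, depending only on these vectors, $L$ and $\Lambda$, with $\|W\|\le(L\ell)^C$ and the following property. If every $B_i$ lies within distance $L$ of one of the lines $\mathbb Re_j$, then
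$$|h(\xi)|\le\|h\|\,W(\xi)\quad\text{for all }\xi .$$
For such $h$ we also have $\|\partial_yh\|\le(L\ell)^C\|h\|$ for every unit vector $y$ orthogonal to all the $e_j$.

*Proof.* For $|\xi|>\ell$, Eq. (A2) allows us to take $W=[\Lambda(1+|\xi|)]^C$. This region contributes at most $\Lambda^Ce^{-\ell^2/4}\le1$ to $\|W\|^2$.

For $|\xi|\le\ell$ define
$$d_j=|e_j\cdot\xi|+\frac1\Lambda,\qquad P=I+\sum_j\frac{e_je_j^{\mathrm T}}{d_j^2},\qquad \Delta(z)=\frac{c}{L\ell}P^{-1/2}z .$$
When all coordinates of $z$ have modulus at most two, we have $|\Delta|\le Cc/(L\ell)$ and $|e_j\cdot\Delta|\le Cc\,d_j/(L\ell)$. Write $B_i=\beta e_j+B'$ with $|\beta|\le\Lambda$ and $|B'|\le L$. Then $|\beta|d_j\le|B_i\cdot\xi|+L\ell+1$, and so
$$|B_i\cdot\Delta|\le Cc\,(|B_i\cdot\xi|+3).$$
For small $c$ the displacement is thus admissible for every unit.

Apply Eqs. (A2) and (A3) to $F(z)=h(\xi+\Delta(z))$. The input density $p(\xi)$ changes by a bounded factor under the real displacements involved. A change of variables then gives
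$$h(\xi)^2\le\|h\|^2\Big[1+(L\ell)^C\frac{\sqrt{\det P}}{p(\xi)}\Big],$$
and we take the bracket as $W^2$.

For a subset $S$ of the vectors $e_j$, let $\Gamma_S$ be its Gram determinant, with $\Gamma_\emptyset=1$. The Cauchy–Binet formula gives
$$\sqrt{\det P}\le\sum_S\sqrt{\Gamma_S}\,\prod_{j\in S}d_j^{-1}.$$
In each non-zero term, use the variables $e_j\cdot\xi$, $j\in S$, as coordinates on the span of $S$. The Jacobian cancels $\sqrt{\Gamma_S}$. The Lebesgue integral of this term over $|\xi|\le\ell$ is therefore at most
$$(2\ell)^{d-|S|}\,[2\ln(1+\ell\Lambda)]^{|S|}\le\ell^C .$$
This proves $\|W\|\le(L\ell)^C$.

For the derivative, note that $|B_i\cdot y|\le L$. The displacement $zy/(10L\ell)$ is then admissible for all units when $|z|\le2$. For $|\xi|\le\ell$, Eqs. (A2) and (A3) give
$$|\partial_yh(\xi)|^2\le(L\ell)^C\Big[\int_0^1h\Big(\xi+\frac{ty}{10L\ell}\Big)^2dt+\|h\|^2\Big].$$
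We average this over the region, again using the bounded change in $p$. For $|\xi|>\ell$, Cauchy's estimate and Eq. (A2) give
$$|\partial_yh(\xi)|\le L\ell\,[\Lambda(2+|\xi|)]^C\|h\|,$$
and the Gaussian tail is handled as before. ∎

## Appendix B: Covering a neighborhood

### 1. Proof of the Proposition

*Softening the units.* Shorten each weight vector, if necessary, to length $\max(1,w_i^2\alpha)$. Shortening a unit to length $\rho$ changes it by at most $Cw_i^2/\rho$ in squared norm. The whole network therefore changes by at most $C/\alpha$. After this operation,
$$|B_i|\le\Lambda,\qquad\text{and}\qquad |B_i|>1\ \text{ implies }\ w_i^2/|B_i|\ge1/\alpha.\tag{B1}$$
At least $M$ units still have length at most $\ell$.

It suffices to cover the softened networks. We may assume the set is non-empty and replace $\phi_0$ by one fixed softened member. Every difference $h=\phi-\phi_0$ is then a network of $2K$ units with $\|h\|^2\le CR/\alpha$. It depends on at most $2K$ input directions, so Appendix A applies whatever the value of $N$.

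*Counting free directions.* Put $L=R\ell^{C_1+1}$. Every unit of $\phi$ has an $L$-partner in $h$. Otherwise its length would exceed $L$, and Lemma 1 with Eq. (B1) would give $L\le CR\ell^{C_1}$, a contradiction.

Draw an arrow from each unit of $\phi$ to one of its partners, choosing $0$ whenever $|B_i|\le L$. Following the arrows leads to $0$, to a unit of $\phi_0$, or into a cycle of units of $\phi$. The cycles are disjoint and each contains at least two units. None contains a unit of length at most $\ell$. Hence there are at most $k=\lfloor(K-M)/2\rfloor$ cycles.

Select one unit in each cycle and approximate its direction by a point of a fixed $1/\Lambda$-net of the unit sphere. By a volume comparison, this net can have at most $2N(3\Lambda)^{N-1}$ points. Add arbitrary net points to make exactly $k$. Let $\{e_j\}$ consist of these points and the $K$ directions of the units of $\phi_0$, with a fixed arbitrary direction for a zero vector. The number of possible lists is at most
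$$C^N\Lambda^{k(N-1)}.\tag{B2}$$

Each selected unit lies within distance one of a line $\mathbb Re_j$, and the same is true of $0$ and of the units of $\phi_0$. If a partner of unit $i$ lies within $D\ge1$ of a line, then $B_i$ lies within $2LD$ of it. All weight vectors of $h$ are therefore within
$$L'=(2L)^K\le(R\ell)^C$$
of these lines.

*Reducing the dimension.* Fix the list and let $S$ be its span. Put $K'=\min(K,N-\dim S)$. There is an $N\times K'$ matrix $U$, with orthonormal columns in $S^\perp$, such that
$$h(\xi)=H(\xi_S,U^{\mathrm T}\xi).$$
Here $\xi_S$ is the projection on $S$, and $H(x,y)$ is a network on the fixed space $S\times\mathbb R^{K'}$, of dimension at most $3K$. It has $\|H\|=\|h\|$ and satisfies the hypothesis of Lemma 2 with $L'$ in place of $L$. All the possible $H$ thus share an envelope of norm at most $(R\ell)^C\alpha^{-1/2}$.

Families of sets defined by a fixed Pfaffian inequality have finite VC dimension [20]. The error function is Pfaffian, with chain $(e^{-x^2/2},g)$. The subgraphs of networks with $2K$ units and at most $3K$ inputs therefore have VC index bounded in terms of $K$ alone. By Eq. (3), the possible $H$ have an $\alpha^{-1/2}$-net of size $(R\ell)^C$.

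*Discretizing the remaining directions.* If $K'=0$ there is nothing further to do. Otherwise let $U'$ be another such matrix, with $\|U-U'\|_{\rm op}\le\varepsilon$. Expand $H=\sum_pH_p$ by Hermite degree in $y$. Substituting $y=U^{\mathrm T}\xi$ acts on the coefficient tensor of degree $p$ by $U^{\otimes p}$, and
$$\|U^{\otimes p}-U'^{\otimes p}\|_{\rm op}^2\le\min(2,p\varepsilon)^2\le2p\varepsilon .$$
Orthogonality of different degrees and the derivative bound of Lemma 2 give
$$\big\|H(\xi_S,U^{\mathrm T}\xi)-H(\xi_S,U'^{\mathrm T}\xi)\big\|^2\le2\varepsilon\sum_pp\|H_p\|^2=2\varepsilon\|\nabla_yH\|^2\le\frac{\varepsilon(R\ell)^C}{\alpha}.$$
It is therefore enough to specify $U$ to accuracy $\varepsilon=(R\ell)^{-C}$. This requires at most $(3/\varepsilon)^{KN}\le(R\ell)^{CN}$ choices.

Multiplying the sizes of the nets for $H$ and $U$ by Eq. (B2) proves the Proposition. ∎

### 2. The neighborhood of a fixed teacher

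Let $\phi_*$ be as in Theorem 2, with $M\ge1$, and let $b$ exceed the lengths of all its weight vectors. We claim that for small $r$, independently of $N$ and $T$, every $\phi\in\mathcal F$ within $r$ of $\phi_*$ has at least $M$ units of length at most $b$.

Suppose not, and take a sequence of counterexamples with $\|\phi-\phi_*\|\to0$. By rotational invariance we may regard all their weight vectors as lying in $\mathbb R^{2K}$, with those of $\phi_*$ fixed. Pass to a subsequence along which the $w_i$ converge and the vectors $u_i=B_i/\sqrt{1+|B_i|^2}$ converge in the closed unit ball.

By Eq. (A1), the limiting signed measure $\frac12\sum_iw_i(\delta_{u_i}-\delta_{-u_i})$ has the same moments as the corresponding measure for $\phi_*$. The two measures are therefore equal. The latter has $2M$ distinct atoms, so $M$ different weight vectors of $\phi$ must converge, up to sign, to those of $\phi_*$. This is a contradiction.

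Hence the neighborhood is contained in $\mathcal F_M$ as soon as $\ell\ge b$. ∎
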